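# Trimming a penalized MST: Tree cover is asymptotically as approximable as weighted vertex cover

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a connected graph with nonnegative edge costs, the *minimum cost tree cover* problem asks for a cheapest tree whose vertices touch all edges. Fujito showed how to approximate it within a factor of 2.

We show that a polynomial-time $(2-\varepsilon)$-approximation for weighted vertex cover on the input graph yields a $(2-\varepsilon+O(\varepsilon^{3/2}))$-approximation for tree cover. Thus, as $\varepsilon\to0$, only a vanishing fraction of the margin below 2 is lost. For graphs of maximum degree $\Delta\to\infty$ this gives a randomized algorithm of ratio $2-(2-o(1))\ln\ln\Delta/\ln\Delta$, and improving the coefficient of the second term is Unique Games-hard. We also turn any $\alpha$-approximation for weighted vertex cover into a randomized tree cover algorithm of expected ratio $\alpha+3/5$. On bipartite and perfect graphs this is $8/5$, which improves on the known ratio $5/3$ even for unit costs.

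## 1 Introduction

Let $G=(V,E)$ be a connected graph on $n$ vertices with a cost $l_{uv}\ge0$ on each edge $uv$. A *tree cover* is a tree in $G$ whose vertex set is a vertex cover, and the *minimum cost tree cover* problem is to find a cheapest one. With unit costs this is essentially the *connected vertex cover* problem. With general costs it contains weighted vertex cover. No constant ratio below 2 is therefore possible under the Unique Games Conjecture unless P = NP [14]. Recent preprints announce proofs of this hardness without the conjecture [17] and of the conjecture itself [18]. What remains is to determine how far below 2 one can go, in terms of the size or the structure of the graph.

Arkin, Halldórsson, and Hassin [1] introduced the problem and obtained the ratio 3.55. This was lowered to 3 in [7, 16], and then to 2 by Fujito [8], whose algorithm removes leaves from a minimum spanning tree (MST). For unit costs, Escoffier, Gourvès, and Monnot [6] obtained $5/3$ on every class in which vertex cover is solvable in polynomial time. More is known for vertex cover itself. It has ratio $2-\Omega(1/\sqrt{\log n})$ in general [13], ratio $2-2/k$ when a $k$-coloring is given [12], and ratio $2-(2-o(1))\ln\ln\Delta/\ln\Delta$ for maximum degree $\Delta$ [10]. The last bound has a matching Unique Games-hardness result [2].

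In this paper we carry such guarantees over to tree cover with arbitrary costs, *including the leading coefficient of the margin*. Suppose that a polynomial-time subroutine approximates minimum weight vertex cover on $G$ within a factor $\alpha$, for all nonnegative vertex weights. Our first algorithm has ratio
$$2-\varepsilon+240\,\varepsilon^{3/2}\qquad\text{when }\alpha=2-\varepsilon,\quad 0<\varepsilon\le10^{-3}$$
(Theorem 6). It settles the asymptotic approximability of tree cover in bounded degree, in the sense of Unique Games-hardness (Corollary 10). Our second algorithm is meant for small $\alpha$. It is randomized and has expected ratio $\alpha+3/5$ (Theorem 9). Both run in polynomial time, but unlike the algorithm of [8] they use the ellipsoid method.

### 1.1 Bidirected Relaxation

We assume that $G$ is simple, that it is not a star (a trivial case), and that the costs are integers. We also take $\alpha$ to be a given rational number of polynomial encoding length. By trying both ends of one edge, we may fix a *root* $r$ lying in an optimal solution. A tree cover containing $r$ is an *$r$-tree cover*.

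Replace each edge by two opposite arcs of the same cost. Let $\delta^-(S)$ and $\delta^+(S)$ be the sets of arcs entering and leaving $S$. As in [8], a set $S\subseteq V-r$ is *dependent* if it induces an edge. We use the relaxation of [8, 16], with in-degree bounds added:
$$\text{(P)}\qquad\begin{array}{lll}\min&\sum_a l_az_a\\ \text{subject to:}&z(\delta^-(S))\ge1&\text{for all dependent }S,\\&z(\delta^-(v))\le1&\text{for all }v\ne r,\\&z(\delta^-(r))=0,\quad z\ge0.\end{array}$$
An $r$-tree cover directed away from $r$ is feasible. The constraints can be separated by minimum cut computations.

For a feasible $z$, put $x_r=1$ and $x_v=z(\delta^-(v))$ for $v\ne r$. Every edge $uv$ satisfies
$$z_{uv}+z_{vu}\le x_u+x_v-1.\tag{1}$$
This is the constraint for $S=\{u,v\}$ if $r\notin S$, and it is immediate otherwise.

Let $m_v$ be the least cost of an edge at $v$. Sums over vertices range over $V-r$. Define
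$$Z_v=\sum_{a\in\delta^-(v)}l_az_a,\qquad Z=\sum_vZ_v,\qquad M=Z+\sum_v(1-x_v)m_v,$$
and note that $Z_v\ge x_vm_v$ for $v\ne r$. We write $y^+=\max\{y,0\}$, and $\mathbf 1[\cdot]$ for an indicator.

### 1.2 Penalties and Thin Arcs

We keep Fujito's plan of building a spanning tree and deleting an independent set of its leaves. The leaves of an ordinary MST need not allow a ratio below 2, so we add vertex penalties to the edge costs, in the manner of Held and Karp [11]. A penalty encourages a vertex to be a leaf. Some vertices are then *released* from their penalties, so that others can attach to them.

When $\alpha$ is close to 2, the critical vertices are those with $x_v\approx1/2$. By (1), an arc between two such vertices carries little flow. Sending one unit into a set along such arcs requires many tails or many heads. Many tails make releasing profitable, and only few disjoint sets can have many heads. This is related to the theorem of Kleitman and West [15] that large minimum degree forces a spanning tree with many leaves.

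Several other ingredients come from earlier work. Greedy releasing resembles the loss-contracting algorithm of Robins and Zelikovsky [19]. Lemmas 2 and 3 play the role of the bridge lemma of Byrka et al. [3], and our second algorithm follows their idea of sampling in proportion to LP values. Confining the vertex cover computation to values around $1/2$ is as in [10]. Alternating rounding with cutting is from [4], and using an approximation algorithm for separation is from [5].

## 2 Algorithms

A *penalty vector* is a vector $p\ge0$ on $V$ with $p_r=0$. A *$p$-MST* is an MST for the costs $l_{uv}+p_u+p_v$. Let $\Psi(p)$ be its value under these costs, and put
$$A(p)=\Psi(p)-p(V).$$
To *release* $u$ is to set $p_u$ to zero. Let $g_u=g_u(p)$ be the resulting decrease in $\Psi$, so that $A$ decreases by $g_u-p_u$. A $p$-MST $T$ satisfies $\Psi(p)=l(T)+\sum_vp_v\deg_T(v)$, and hence
$$l(T)-p(\text{leaves of }T)\le A(p)-p(V).\tag{2}$$
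Deleting from $T$ a set $X\not\ni r$ of leaves that is independent in $G$ gives an $r$-tree cover of cost at most $l(T)-m(X)$.

Both algorithms take a feasible solution $z$ of (P) as input. They use the vertex cover subroutine only through the following procedure.

> **IND**$(W,w)$, for $W\subseteq V-r$ and weights $w\ge0$ on $W$. Set the weights outside $W$ to zero, and compute an $\alpha$-approximate vertex cover $Q$. If $w(Q)\le\alpha\sum_{v\in W}w_vx_v$, return $W-Q$. Otherwise abort the whole algorithm.

A set $X$ returned by IND is independent, and
$$w(X)\ge\sum_{v\in W}(1-\alpha x_v)w_v.\tag{3}$$
If IND aborts, then $z$ violates the inequality $\sum_{v\in W}w_vx_v\ge w(Q)/\alpha$, which holds for every $r$-tree cover.

### 2.1 Greedy Releasing

Let $\alpha=2-\varepsilon$ with $0<\varepsilon\le10^{-3}$. Call $v$ *low* if $x_v<\frac12-2\varepsilon$, *high* if $x_v>\frac12+2\varepsilon$, and *middle* otherwise. Let $L$ be the set of low vertices. The initial penalties are $p^0_v=\sigma_vm_v$, where
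$$\sigma_v=\frac{1-\alpha x_v}{1-x_v}\quad(v\in L),\qquad\sigma_v=(1-\alpha x_v)^+\quad(v\notin L).$$
We have $0\le\sigma_v\le1$, and $\sigma_v=0$ for high $v$. By (1), all neighbors of a low vertex are high.

> 1. Set $p\leftarrow p^0$.
> 2. While some $u$ with $p_u>0$ has $(g_u-p_u)/p_u>1$, release a vertex maximizing this ratio.
> 3. Compute a $p$-MST $T$. Let $W$ be the set of its middle leaves with positive penalty.
> 4. Delete from $T$ all low leaves and the vertices of IND$(W,m)$. Output the remaining tree.

Figure 1: Algorithm TC1

The deleted set is independent, and by (3) its $m$-weight is at least the total penalty of the leaves. By (2), the output costs at most $A(p)-p(V)$.

### 2.2 Random Releasing

The second algorithm chooses an independent set first. It uses weights that estimate the saving obtainable from each vertex. For $\xi\in[0,1]$ let
$$s(\xi)=\min\{1,(\tfrac54-\tfrac32\xi)^+\},\qquad h(\xi)=\max\{1-\xi,\ 0.606(\tfrac32-\xi)\}.$$
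The tangents to $e^{-\xi}$ at $0$ and $1/2$ show that $h(\xi)\le e^{-\xi}$.

For $v\ne r$ and $t\ge m_v$, let $B(v,t)$ be the set of neighbors $u$ with $l_{uv}\le t$. Let $b(v,t)$ be its member with largest $x$-value, with ties broken by a fixed order. Define
$$\varphi(v,t)=\begin{cases}1&\text{if }|B(v,t)|=1,\\(x_{b(v,t)}-\frac12)^+&\text{if }|B(v,t)|=2,\\0&\text{otherwise,}\end{cases}$$
$$D_u=m_u\,z(\delta^+(u))+\sum_v(1-x_v)\int_{m_v}^{2m_v}\varphi(v,t)\,\mathbf 1[b(v,t)=u]\,dt,$$
$$w_u=h(x_u)m_u-0.368\,D_u.$$
The integrands are step functions, so these numbers are rational and computable in polynomial time. Let $\tilde w_u$ be $w_u^+$, rounded down to a multiple of $m_u/2000$ if $\frac16\le x_u\le\frac56$. Then $0\le\tilde w_u\le m_u$.

> 1. For $\theta\in[\frac12,\frac56]$, form the union of $\{u:x_u<1-\theta\}$ and IND$(\{u:1-\theta\le x_u\le\theta\},\tilde w)$. Discard its vertices with $\tilde w_u=0$, and call the result $I_\theta$. Only $O(n)$ values of $\theta$ need to be tried.
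> 2. Let $I$ be a set $I_\theta$ of maximum $\tilde w$-weight. Set $p_u=m_u$ on $I$ and $p_u=0$ elsewhere.
> 3. Release each $u\in I$ independently with probability $1-e^{-x_u}$.
> 4. Compute a $p$-MST, delete its leaves in $I$, and output the remaining tree.

Figure 2: Algorithm TC2

By (1), each $I_\theta$ is independent. Again (2) bounds the cost of the output by $A(p)-p(V)$. The coins in Step 3 can be tossed exactly in expected polynomial time.

### 2.3 Finding a Solution to Round

**Lemma 1.** *Suppose that TC1 (or TC2) has cost (or expected cost) at most $\rho Z$ on every feasible $z$ on which it does not abort. Then tree cover has a polynomial-time algorithm of ratio (or expected ratio) $\rho$.*

*Proof.* Every weight passed to IND has the form $jm_v/2000$ with an integer $0\le j\le2000$. The inequalities produced by aborting therefore have encoding length at most a polynomial $\phi$ in the size of the instance, independently of $z$.

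For an integer $\beta$, let $R_\beta$ be the polytope defined by (P), by $Z\le\beta$, and by all inequalities of length at most $\phi$ that hold for every $r$-tree cover. Given a separation oracle, the ellipsoid method finds a point of $R_\beta$ or proves it empty in polynomial time [9, Chapter 6].

To answer a query $z$, first check (P) and $Z\le\beta$, and then run the rounding algorithm. If it aborts, it supplies a violated inequality of $R_\beta$. If not, stop with *success* at this $z$. The algorithm cannot abort at a point of $R_\beta$, so we succeed whenever $\beta\ge\mathrm{OPT}$. Binary search over $\{-1,\dots,l(E)\}$ finds a successful $\beta$ for which $\beta-1$ fails. Then $Z\le\beta\le\mathrm{OPT}$. In TC2, success is decided before the coins of Step 3 are tossed. □

The subroutine may also be randomized. If its expected ratio is below $\alpha$ by an inverse polynomial, we repeat each call and keep the lightest cover. By Markov's inequality, all calls then meet the ratio $\alpha$ with high probability.

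## 3 Bounding the Penalized MST

Fix a penalty vector $p$. For a *level* $t\ge0$, let $H_t$ be the spanning subgraph formed by the edges with $l_{uv}+p_u+p_v\le t$. Let $\mathcal K_t$ be the set of its components that do not contain $r$. For any component $K$ of $H_t$, put
$$N_t(K)=\{u\notin K:\ l_{uv}+p_v\le t\text{ for some neighbor }v\in K\text{ of }u\}.$$
Let $n_u(t)$ be the number of components $K$, including that of $r$, with $u\in N_t(K)$. Releasing $u$ merges exactly these components with the component of $u$. Kruskal's algorithm therefore gives
$$\Psi(p)=\int_0^\infty|\mathcal K_t|\,dt,\qquad g_u=\int_0^\infty n_u(t)\,dt.\tag{4}$$

Call $v\ne r$ *early* at level $t$ if $t<m_v+p_v$. An early vertex is isolated in $H_t$. Call $v\ne r$ *late* if it is isolated but not early. If $v$ is late and $uv$ is a cheapest edge at $v$, then
$$m_v+p_v\le t<m_v+p_v+p_u.\tag{5}$$

A set $U\subseteq V-r$ is *admissible* if it is independent and all its neighbors have penalty zero. By (5), a member of an admissible set is never late. Fix an admissible $U$, possibly empty, and write
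$$K^+=K\cup(N_t(K)\cap U).$$
We count components through the flow entering the sets $K^+$.

**Lemma 2.** *Let $K\in\mathcal K_t$. If $|K^+|\ge2$, then $z(\delta^-(K^+))\ge1$. If $K=\{v\}$, then*
$$z(\delta^-(K^+))\ge x_v+(1-x_v)\,|N_t(K)\cap U|.$$

*Proof.* The set $K^+$ is connected in $G$ and avoids $r$, so it is dependent when $|K^+|\ge2$. For $K=\{v\}$, independence of $U$ gives
$$z(\delta^-(K^+))=x_v+\sum_{u\in N_t(K)\cap U}(x_u-z_{uv}-z_{vu}).$$
Each summand is at least $1-x_v$ by (1). □

Now fix also a set $\Theta$ of arcs with both ends outside $U$. An arc $a=(u,v)$ is *waived* at level $t$ if $a\in\Theta$ and $t\ge l_a+p_v$. Put $q_a=p_u$ if $u\notin U$ and $a\notin\Theta$, and $q_a=0$ otherwise. Let
$$F_t=\sum_{K\in\mathcal K_t}z(\text{non-waived arcs in }\delta^-(K^+))+\sum_{v\text{ early}}(1-x_v).$$

**Lemma 3.** *An arc $a=(u,v)$ with $v\notin U$ is counted at most once in $F_t$, and only if $t<l_a+p_v+q_a$. Moreover,*
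$$\int_0^\infty F_t\,dt-p(V)\le M+\sum_az_aq_a+\sum_{u\in U}x_u(g_u-p_u).$$

*Proof.* Suppose $v\notin U$. Then $a$ can enter $K^+$ only if $v\in K$ and $u\notin K$, which implies $t<l_a+p_v+p_u$. If $u\in U$, we also need $u\notin N_t(K)$, so $t<l_a+p_v$. The latter bound holds as well if $a\in\Theta$ is not waived. This proves the first claim.

Suppose $v\in U$, so that $p_u=0$. Exactly $n_v(t)+1$ components $K$ of $H_t$ have $v\in K^+$. If $t\ge l_a$, the component containing $u$ is one of them, and $a$ does not enter the corresponding set. Thus $a$ is counted at most $n_v(t)+\mathbf 1[t<l_a]$ times. By (4), this integrates to $l_a+p_v+(g_v-p_v)$.

The early vertices contribute $\sum_v(1-x_v)(m_v+p_v)$ to the integral. Adding all contributions and using $z(\delta^-(v))=x_v$ gives the inequality. □

## 4 Approximation Ratios

### 4.1 Algorithm TC1

Let $p^0,\dots,p^k$ be the successive penalty vectors in TC1. Let $\lambda_i$ be the largest ratio $(g_u-p_u)/p_u$ at $p^i$, with $\lambda_i=0$ if $p^i=0$. For $\lambda\ge1$, let $i(\lambda)$ be the first index with $\lambda_i\le\lambda$. It exists because $\lambda_k\le1$.

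**Lemma 4.** *The output of TC1 costs at most*
$$\int_1^\infty A(p^{i(\lambda)})\,\frac{d\lambda}{\lambda^2}-p^0(V).$$

*Proof.* Write $A_i=A(p^i)$. The penalty released in step $i$ is $(A_i-A_{i+1})/\lambda_i$, and $A_i>A_{i+1}$. Since $1/\lambda_i=\int_{\lambda_i}^\infty\lambda^{-2}d\lambda$,
$$p^0(V)-p^k(V)=\int_1^\infty\sum_{i<k:\ \lambda_i\le\lambda}(A_i-A_{i+1})\frac{d\lambda}{\lambda^2}\le\int_1^\infty(A_{i(\lambda)}-A_k)\frac{d\lambda}{\lambda^2}.$$
The claim follows, as the output costs at most $A_k-p^k(V)$. □

Call $v$ *rich* if $x_v\ge\frac12+3\varepsilon$, and *poor* if it is neither rich nor low. Every middle vertex is poor. We need three estimates, all using $\varepsilon\le10^{-3}$.

- **(E1)** If $u$ is low and $v$ is a neighbor of $u$, then $\sigma_u/e\le\alpha x_v-1$. Indeed, $v$ is high, so $\alpha x_v-1\ge3\varepsilon$. By (1), $\sigma_u/e\le\frac34(1-\alpha x_u)\le\frac34(\alpha x_v-1+\varepsilon)$.
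- **(E2)** If $u$ is not low, then $\sigma_u\le5\varepsilon$. If $v$ is rich, then $\alpha x_v-1\ge5\varepsilon$.
- **(E3)** If $v$ is poor, then $1/x_v\le\alpha+10\varepsilon\le2.01$. Each neighbor $u$ of $v$ has $x_u>\frac12-3\varepsilon$, and hence $\sigma_u\le13\varepsilon$.

Call an arc $a=(u,v)$ *thin* if $u$ is middle, $v$ is poor, and $l_a\le(1+25\varepsilon)m_v$. Let $\Theta$ be the set of thin arcs. By (1), each of them has $z_a\le5\varepsilon$.

For an arc $a$ with head $v$ and a number $q\ge0$, define
$$d_a(q)=\begin{cases}0&\text{if $v$ is low},\\(1/x_v-1)(l_a+q-m_v)&\text{if $v$ is rich},\\(1/x_v-1)\min\{l_a+q-m_v,\ 13\varepsilon m_v\}&\text{if $v$ is poor}.\end{cases}$$
This function is nondecreasing and concave in $q$. Both $\emptyset$ and $L$ are admissible throughout TC1.

**Lemma 5.** *Let $\lambda\ge1$, $p=p^{i(\lambda)}$, and $U\in\{\emptyset,L\}$. With $q_a$ as in Section 3,*
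$$A(p)\le M+\sum_az_a\big(q_a+d_a(q_a)\big)+\lambda\sum_{u\in U}x_up^0_u+80\,\varepsilon^{3/2}\sqrt{\lambda+1}\,Z.$$

*Proof.* At level $t$, give an arc $a$ with head $v$ the weight $z_a/x_v$ if $v$ is late, and $z_a$ otherwise. Late vertices are not low, so this is well defined. For $K\in\mathcal K_t$, take the weight entering $K^+$, and add $1-x_v$ if $K$ consists of an early vertex $v$. The result is at least 1. This follows from Lemma 2 if $|K^+|\ge2$, and from the choice of weights otherwise.

Let $\omega_t(K)$ be the weight of the waived arcs entering $K^+$. Let $Y_t$ be the total increase in weight, over $z$, of the arcs counted in $F_t$. Then
$$|\mathcal K_t|\le F_t+Y_t+\sum_{K\in\mathcal K_t}\min\{1,\omega_t(K)\}.\tag{6}$$

An arc $a=(u,v)$ contributes $z_a(1/x_v-1)$ to $Y_t$ only when $v$ is late. By Lemma 3, such levels lie in $[m_v+p_v,\ l_a+p_v+q_a)$. If $v$ is poor, they also lie in an interval of length $13\varepsilon m_v$. This follows from (5) and (E3), since a nearest neighbor $u'$ of $v$ has $m_{u'}\le m_v$. Therefore
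$$\int_0^\infty Y_t\,dt\le\sum_az_ad_a(q_a).$$

It remains to bound the last term of (6). Call a poor vertex $v$ *active* at level $t$ if $m_v\le t-p_v<(1+31\varepsilon)m_v$. Let $\mu_t(K)$ count the active vertices in $K$, and let $\nu_t(K)$ count the middle vertices in $N_t(K)$.

Suppose that a waived arc $a=(u,v)$ enters $K^+$. Then $v\in K$ and $u\in N_t(K)$. Also $v$ is active, because
$$m_v\le l_a\le t-p_v<l_a+p_u\le(1+5\varepsilon)(1+25\varepsilon)m_v\le(1+31\varepsilon)m_v.$$
The weight of $a$ is at most $2.01\cdot5\varepsilon$. Hence $\omega_t(K)\le10.05\,\varepsilon\,\mu_t(K)\nu_t(K)$.

By (E3), the poor vertices have total $m$-weight at most $2.01Z$. By the choice of $p$, we have $g_u\le(\lambda+1)p_u$ for all $u$. Using (4) and (E2), we obtain
$$\int_0^\infty\sum_K\mu_t(K)\,dt\le31\varepsilon\cdot2.01Z,$$
$$\int_0^\infty\sum_K\nu_t(K)\,dt\le\sum_{u\text{ middle}}g_u\le(\lambda+1)\,5\varepsilon\cdot2.01Z.$$
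Now apply $\min\{1,y\}\le\sqrt y$ and the Cauchy–Schwarz inequality. The last term of (6) integrates to at most
$$\sqrt{10.05\cdot62.31\cdot10.05}\;\varepsilon^{3/2}\sqrt{\lambda+1}\,Z\le80\,\varepsilon^{3/2}\sqrt{\lambda+1}\,Z.$$
Integrating (6), and applying Lemma 3 with $g_u-p_u\le\lambda p_u^0$, completes the proof. □

**Theorem 6.** *Let $0<\varepsilon\le10^{-3}$. On any class of graphs on which weighted vertex cover has a polynomial-time $(2-\varepsilon)$-approximation, minimum cost tree cover has a polynomial-time $(2-\varepsilon+240\varepsilon^{3/2})$-approximation. The reduction is deterministic.*

*Proof.* Insert Lemma 5 into Lemma 4, taking $U=L$ for $\lambda\le e$ and $U=\emptyset$ for $\lambda>e$. The measure $\lambda^{-2}d\lambda$ on $[1,\infty)$ has total mass 1, and
$$\int_e^\infty\frac{d\lambda}{\lambda^2}=\frac1e,\qquad\int_1^e\lambda\,\frac{d\lambda}{\lambda^2}=1,\qquad\int_1^\infty\sqrt{\lambda+1}\,\frac{d\lambda}{\lambda^2}\le2\sqrt2.$$
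For $a=(u,v)$, the average of $q_a$ is at most $\bar q_a$, where $\bar q_a=0$ if $a$ is thin, $\bar q_a=p^0_u/e$ if $u$ is low, and $\bar q_a=p^0_u$ otherwise. Since $d_a$ is concave and nondecreasing, the output costs at most
$$M-p^0(V)+\sum_{v\in L}x_vp^0_v+\sum_az_a\big(\bar q_a+d_a(\bar q_a)\big)+227\,\varepsilon^{3/2}Z.\tag{7}$$
We group all terms but the last by vertices, assigning each arc to its head.

If $v$ is low, the arcs entering it have high tails, so $\bar q_a=0$. Its share is
$$Z_v+(1-x_v)(m_v-p^0_v)=Z_v+(\alpha-1)x_vm_v\le\alpha Z_v.$$

If $v$ is not low, its share is $\sum_{a\in\delta^-(v)}z_a\chi_a$, where
$$\chi_a=l_a+\bar q_a+d_a(\bar q_a)+(1/x_v-1)m_v-(1/x_v-\alpha)^+m_v.$$
In particular,
$$\chi_a\le\alpha l_a+\bar q_a+d_a(\bar q_a)-(\alpha-1)(l_a-m_v).\tag{8}$$
Let $a=(u,v)$, and recall that $m_u,m_v\le l_a$.

**Case $u$ is low or $v$ is rich.** By (E1) and (E2), $\bar q_a\le(\alpha x_v-1)l_a$. The definition of $\chi_a$ gives $\chi_a\le(l_a+\bar q_a)/x_v\le\alpha l_a$.

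**Case $v$ is poor and $\bar q_a=0$.** By (E3), $d_a(0)\le(\alpha-1)(l_a-m_v)+10\varepsilon\cdot13\varepsilon m_v$. So (8) gives $\chi_a\le(\alpha+130\varepsilon^2)l_a$.

**Case $v$ is poor, $u$ is not low, and $\bar q_a>0$.** Here $u$ is middle and $a$ is not thin. Thus $l_a>(1+25\varepsilon)m_v$, which implies $l_a-m_v\ge24\varepsilon l_a$. By (E2) and (E3),
$$\bar q_a+d_a(\bar q_a)\le(5+1.01\cdot13)\,\varepsilon l_a\le(\alpha-1)(l_a-m_v).$$
So (8) gives $\chi_a\le\alpha l_a$.

Consequently (7) is at most $(\alpha+130\varepsilon^2+227\varepsilon^{3/2})Z\le(\alpha+240\varepsilon^{3/2})Z$. Lemma 1 completes the proof. □

### 4.2 Algorithm TC2

We first show that the weights $w$ give a lower bound on the expected saving.

**Lemma 7.** *The output of TC2 has expected cost at most $M-w(I)$.*

*Proof.* Give each $u\in I$ an independent exponential clock of rate $x_u$, and release $u$ when its clock rings. Let $p^\tau$ be the penalty vector at time $\tau$. Then $p^0$ is the vector of Step 2, and $p^1$ is distributed as the vector after Step 3. The set $I$ is admissible at all times. The function $f(\tau)=\mathbb E[A(p^\tau)]-M$ satisfies
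$$f'(\tau)=-\mathbb E\sum_{u\in I}x_u\big(g_u(p^\tau)-p^\tau_u\big).\tag{9}$$

Let $J_v$ be the set of levels at which $v$ is late under $p^0$. By (5), it is empty for $v\in I$, and it lies in $[m_v,2m_v)$ otherwise. No vertex $v$ ever becomes late at a level outside $J_v$.

For $t\in J_v$, the set $B=B(v,t)$ is contained in $I$. The vertex $v$ is still late at this level at time $\tau$ exactly when no clock in $B$ has rung. This has probability $e^{-\tau x(B)}$, and in that event $N_t(\{v\})=B$.

Take $\Theta=\emptyset$. Lemma 2 gives
$$|\mathcal K_t|\le F_t+\sum_{v\text{ late}}(1-x_v)\big(1-|N_t(\{v\})\cap U|\big).$$
We integrate this and apply Lemma 3 in two ways. With $U=\emptyset$ at time 0, we get
$$f(0)\le\sum_{u\in I}m_uz(\delta^+(u))+\sum_v(1-x_v)\int_{J_v}dt.$$
With $U=I$ at time $\tau$, all $q_a$ vanish. Taking expectations and using (9), we get
$$f'(\tau)+f(\tau)\le-\sum_v(1-x_v)\int_{J_v}(|B|-1)e^{-\tau x(B)}\,dt.$$
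Multiply by $e^\tau$, integrate over $[0,1]$, and add the bound on $f(0)$. This yields
$$e\,f(1)\le\sum_{u\in I}m_uz(\delta^+(u))+\sum_v(1-x_v)\int_{J_v}\psi(B(v,t))\,dt,$$
where
$$\psi(B)=1-(|B|-1)\int_0^1e^{\tau(1-x(B))}d\tau.$$

We claim that $\psi(B(v,t))\le\varphi(v,t)$ for $t\in J_v$.

- If $|B|=1$, both sides equal 1.
- If $|B|=2$, then $e^y\ge1+y$ gives $\psi(B)\le(x(B)-1)/2\le x_{b(v,t)}-\frac12$.
- If $|B|=j\ge3$, put $c=\frac56j-1$. Since $x_u\le\frac56$ on $I$, we have $\psi(B)\le1-(j-1)(1-e^{-c})/c$. For $j=3$ the subtracted term is $\frac43(1-e^{-3/2})>1$. For $j\ge4$ it is at least $\frac65(1-e^{-7/3})>1$.

As $\varphi\ge0$ and $b(v,t)\in I$ for $t\in J_v$, it follows that $e\,f(1)\le D(I)$. Since $1/e<0.368$, the expected cost is at most
$$M+f(1)-\sum_{u\in I}e^{-x_u}m_u\le M-w(I).\qquad\square$$

Put $\eta_v=1/2000$ if $\frac16\le x_v\le\frac56$, and $\eta_v=0$ otherwise. The function $s$ is nonincreasing, and its definition gives
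$$s(\xi)+s(1-\xi)=1,\qquad s(\xi)\le1.2(1-\xi),\qquad s(\xi)(\xi-\tfrac12)\le\tfrac1{24}.\tag{10}$$

**Lemma 8.** *The set $I$ chosen by TC2 satisfies*
$$w(I)\ge\sum_v\big(s(x_v)w_v-\eta_vm_v\big)-(\alpha-1)Z.$$

*Proof.* By (3) and $\sum_vx_v\tilde w_v\le Z$,
$$\tilde w(I_\theta)\ge\sum_{x_v<1-\theta}\tilde w_v+\sum_{1-\theta\le x_v\le\theta}(1-x_v)\tilde w_v-(\alpha-1)Z.$$
The function $s(\xi)/(1-\xi)$ decreases continuously from 1 to 0 on $[\frac12,\frac56]$. We may therefore draw $\theta$ with $\Pr[\theta\ge\xi]=s(\xi)/(1-\xi)$.

The expected coefficient of $\tilde w_v$ on the right is $s(x_v)$. This is immediate if $x_v\ge\frac12$ or $x_v<\frac16$. In the remaining case the coefficient is
$$1-x_v\Pr[\theta\ge1-x_v]=1-s(1-x_v)=s(x_v).$$
Finally, $w(I)\ge\tilde w(I)\ge\mathbb E[\tilde w(I_\theta)]$ and $\tilde w_v\ge w_v-\eta_vm_v$. □

**Theorem 9.** *On any class of graphs on which weighted vertex cover has a polynomial-time $\alpha$-approximation, minimum cost tree cover has a randomized algorithm with polynomial expected running time and expected ratio at most $\alpha+3/5$.*

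*Proof.* By Lemmas 1, 7, and 8, it suffices to show that
$$M-\sum_v\big(s(x_v)w_v-\eta_vm_v\big)\le1.6\,Z.\tag{11}$$
We bound $\sum_us(x_u)D_u$ by grouping its terms by a vertex $v$, assigning each arc to its head. Write $x=x_v$ and $m=m_v$.

- An arc $a=(u,v)$ has $s(x_u)m_u\le s(1-x)l_a$ by (1). The arcs entering $v$ thus contribute at most $s(1-x)Z_v$.
- Suppose $B(v,t)=\{u\}$. By (10) and (1), $s(x_u)\le1.2(x-z_{uv})$. Here $x-z_{uv}$ is the flow entering $v$ on arcs of cost greater than $t$. The integral of that flow over $t\ge m$ is $Z_v-xm$. These levels contribute at most $1.2(1-x)(Z_v-xm)$.
- By (10), the levels with $|B(v,t)|=2$ contribute at most $(1-x)m/24$. They contribute nothing if $x\le\frac16$, since then $s(x_u)=0$ for all neighbors $u$.

The share of $v$ in the left side of (11) is therefore at most $C_1(Z_v-xm)+C_2m$, where
$$C_1=1+0.368\big(s(1-x)+1.2(1-x)\big),$$
$$C_2=1-s(x)h(x)+0.368\,x\,s(1-x)+0.016(1-x)\mathbf 1[x>\tfrac16]+\eta_v.$$
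By (10), $C_1\le1+0.368\cdot1.2<1.6$. It remains to check that $C_2\le1.6x$.

**Case $x<\frac16$.** Here $C_2=1-h(x)\le x$.

**Case $x>\frac56$.** Here $C_2=1.016+0.352x\le1.6x$.

**Case $\frac16\le x\le\frac56$.** Substituting $s(x)=\frac54-\frac32x$ and $h(x)\ge0.606(\frac32-x)$ gives
$$C_2-1.6x\le-0.357x^2+0.413x-0.11975.$$
This quadratic is negative, as its discriminant is $0.170569-0.171003<0$.

Each share is thus at most $1.6Z_v$, which proves (11). □

### 4.3 Consequences

For lower bounds we use a standard reduction. Given a graph on $v_1,\dots,v_n$ with vertex weights $c_i$, add a path $r_1\cdots r_n$ of cost zero and edges $r_iv_i$ of cost $c_i$. Give each original edge $v_iv_j$ the cost $c_i+c_j$.

A vertex cover, joined to the path, gives a tree cover whose cost is the weight of that cover. Conversely, the original vertices of a tree cover form a vertex cover whose weight is at most the cost of the tree. A maximum degree $\Delta\ge2$ grows to $\Delta+1$. Contracting the path gives an equivalent instance with $n+1$ vertices.

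Halperin's randomized algorithm [10] approximates weighted vertex cover within $2-(2-o(1))\ln\ln\Delta/\ln\Delta$. Austrin, Khot, and Safra [2] proved that a ratio of $2-(2+o(1))\ln\ln\Delta/\ln\Delta$ is Unique Games-hard. Theorem 6 and the reduction give the same two bounds for tree cover.

**Corollary 10.** *In graphs of maximum degree $\Delta\to\infty$, a randomized polynomial-time algorithm approximates minimum cost tree cover, with high probability, within*
$$2-(2-o(1))\frac{\ln\ln\Delta}{\ln\Delta}.$$
*For every constant $c>2$ and all sufficiently large $\Delta$, the ratio $2-c\ln\ln\Delta/\ln\Delta$ is Unique Games-hard in the sense of [2].*

In general graphs the best margin for vertex cover is not known, but the same argument ties the two problems together.

**Corollary 11.** *Let $\varepsilon(n)\to0$ be positive, rational, and computable in time polynomial in $n$. A polynomial-time ratio $2-\varepsilon(n)$ for weighted vertex cover gives the ratio $2-(1-o(1))\varepsilon(n)$ for tree cover. A polynomial-time ratio $2-\varepsilon(n)$ for tree cover gives the ratio $2-\varepsilon(n+1)$ for weighted vertex cover.*

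Weighted vertex cover is solvable in polynomial time on perfect graphs [9, Chapter 9], so Theorem 9 applies with $\alpha=1$. With unit costs a tree has one more vertex than its cost, so the ratio carries over to connected vertex cover.

**Corollary 12.** *On perfect graphs, and in particular on bipartite graphs, minimum cost tree cover and unweighted connected vertex cover have randomized algorithms with polynomial expected running time and expected ratio $8/5$.*

Finally, we refine the integrality gap of 2 obtained in [8].

**Corollary 13.** *Over instances in which $G-r$ is $k$-colorable, $k\ge2$, the integrality gap of (P) lies between $2-2/k$ and $2-2/k+O(k^{-3/2})$.*

*Proof.* For $k<2000$ the upper bound follows from [8]. Let $k\ge2000$. Given a $k$-coloring, Hochbaum's algorithm [12] finds a vertex cover of weight at most $2-2/k$ times that of any fractional vertex cover. By (1), $x$ is a fractional vertex cover, so IND never aborts with this subroutine. The proof of Theorem 6 then applies to an optimal solution of (P).

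For the lower bound, apply the contracted reduction to $K_k$ with unit weights, taking the new vertex as the root. The optimum is $k-1$. Putting $1/2$ on each arc leaving the root is feasible for (P) and costs $k/2$. □

## 5 Final Remarks

The constant in Theorem 6 has not been optimized, and the stated ratio is below 2 only for $\varepsilon<240^{-2}$. A subroutine with a larger margin also meets any smaller one. Hence every constant ratio below 2 for weighted vertex cover on a class of graphs gives a constant ratio below 2 for tree cover on that class. The resulting margin is small, however, and Theorem 9 helps only for $\alpha<7/5$. A good bound for intermediate $\alpha$ is still missing, and we do not know whether the exponent $3/2$ or the ratio $8/5$ can be improved.

The algorithm of [8] is fast and combinatorial. Ours need the ellipsoid method to find a fractional solution that is consistent with the vertex cover subroutine. It would be interesting to compute suitable penalties without solving a linear program.

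## References

[1] E.M. Arkin, M.M. Halldórsson, and R. Hassin. Approximating the tree and tour covers of a graph. *Inform. Process. Lett.*, 47:275–282, 1993.

[2] P. Austrin, S. Khot, and M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing*, 7:27–43, 2011.

[3] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *J. ACM*, 60(1), Article 6, 2013.

[4] R.D. Carr, L.K. Fleischer, V.J. Leung, and C.A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. 11th ACM-SIAM Symp. Discrete Algorithms*, pages 106–115, 2000.

[5] R. Carr and S. Vempala. Randomized metarounding. *Random Structures Algorithms*, 20(3):343–352, 2002.

[6] B. Escoffier, L. Gourvès, and J. Monnot. Complexity and approximation results for the connected vertex cover problem in graphs and hypergraphs. *J. Discrete Algorithms*, 8(1):36–49, 2010.

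[7] T. Fujito. On approximability of the independent/connected edge dominating set problems. *Inform. Process. Lett.*, 79(6):261–266, 2001.

[8] T. Fujito. How to trim an MST: A 2-approximation algorithm for minimum cost tree cover. In *Proc. 33rd ICALP*, 2006. Journal version in *ACM Trans. Algorithms*, 8(2), 2012.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. *SIAM J. Comput.*, 31(5):1608–1623, 2002.

[11] M. Held and R.M. Karp. The traveling-salesman problem and minimum spanning trees. *Oper. Res.*, 18:1138–1162, 1970.

[12] D.S. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Appl. Math.*, 6:243–254, 1983.

[13] G. Karakostas. A better approximation ratio for the vertex cover problem. In *Proc. 32nd ICALP*, pages 1043–1050, 2005.

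[14] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. In *Proc. 18th IEEE Conf. Computational Complexity*, pages 379–386, 2003.

[15] D.J. Kleitman and D.B. West. Spanning trees with many leaves. *SIAM J. Discrete Math.*, 4(1):99–106, 1991.

[16] J. Könemann, G. Konjevod, O. Parekh, and A. Sinha. Improved approximations for tour and tree covers. *Algorithmica*, 38(3):441–449, 2003.

[17] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.

[18] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[19] G. Robins and A. Zelikovsky. Tighter bounds for graph Steiner tree approximation. *SIAM J. Discrete Math.*, 19(1):122–134, 2005.
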